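# A short proof of the tracking bound for online generalized Nash equilibrium seeking via measurement feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Liu, Wang, Mei and Lu bounded the expected distance between an online primal-dual iteration, driven by a Kalman filter, and the generalized Nash equilibrium (GNE) of a time-varying quadratic resource sharing game. We give a short, self-contained proof of their theorem, with the same constants and step sizes. The proof compares every past iterate with the present equilibrium. Estimation error, drift and regularization then become a single perturbation of the constraint vector. The filter is handled by one matrix inequality and the Joseph identity, with no appeal to stochastic stability theory. As in the original, the observation matrix has full column rank, the filter gains are bounded, and the filter covariances are bounded above and below. The noises are zero-mean and uncorrelated, but need not be Gaussian. Uncorrelatedness is implicit in the original, and we show that it cannot be omitted. The proof also improves the drift term of the bound.

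**Keywords:** Generalized Nash equilibrium, Online optimization, Measurement feedback, Kalman filter, Contraction

## 1 Introduction

### 1.1 Background

When a market operates over a physical network, its constraints move with the environment, and its state is seen only through noisy sensors. Su et al. [1] proposed an online distributed tracking algorithm (ODT-GNE) for this setting. It takes one regularized primal-dual step per time slot, using a Kalman estimate of the state. Their main result [1, Theorem 3] bounds the expected distance to the GNE explicitly at every time.

Their proof passes through a moving sequence of offline fixed points. It separately estimates the motion of these points, their distance to the GNE, and their distance to the online iterates. This takes seven lemmas and two intermediate theorems, and the lemma on the filter is quoted from [2, 3] without proof. We know of no other proof of the theorem. The one given here uses two lemmas and a geometric sum.

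### 1.2 Related works

#### 1.2.1 Tracking by contractive iterations

The contraction estimate for projected steps of a strongly monotone map is classical [4], and it is also the starting point of [1]. Dual regularization was analyzed in reference [5]. Reference [6] bounded the tracking error of inexact time-varying contractions by adding up the displacements of consecutive fixed points, as [1] does. Reference [7] treated noisy affine contractions without projection.

We instead hold the target fixed and use the standard fading-memory estimate for a contraction with inputs, a simple case of incremental stability [8]. Comparing all past data with the data at the final time also appears in reference [9], where it serves to track optimal values.

#### 1.2.2 Error bounds for the Kalman filter

Reference [3] proved mean-square boundedness of the extended Kalman filter by a stochastic Lyapunov argument. Reference [2] studied the present filter in closed loop with a projected gradient method, and is the closest predecessor of [1].

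The Joseph identity and the splitting of a linear error into free and forced parts are textbook tools [10]. Our inequality (9) is the covariance counterpart of the Lyapunov decrease in [3]. We use it twice, for the decay rate and for the noise level, and this gives exactly the constants of [1].

### 1.3 Contributions

1. **A short proof.** We prove Theorem 3 of [1], together with its Theorem 2, for the same game, algorithm, step sizes and constants, under the filter conditions in Assumption A2 below. Beyond linear algebra and elementary probability, we use only basic properties of projections and the Banach fixed-point theorem.

2. **A sharper bound.** Under the same conditions, the factor $(1-\beta)^{-2}$ in the limiting drift term improves to $(1-\beta)^{-3/2}$, where $\beta$ is the contraction factor.

### 1.4 Organization

Sections 2 and 3 recall the game and the algorithm. Section 4 contains the whole proof. Section 5 shows by an example that the theorem fails for correlated noise, and Section 6 concludes.

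*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\Lambda(\cdot)$ is the smallest eigenvalue, and $\preceq$ is the semidefinite order. For a closed convex set $\Omega$, the projection is $[\cdot]_\Omega$ and the normal cone is $N_\Omega$. The projection is non-expansive. For $\alpha>0$, we have $u=[u-\alpha f]_\Omega$ if and only if $0\in f+N_\Omega(u)$. We write $[\cdot]_+$ for the projection onto the nonnegative orthant.

## 2 Generalized Nash game with network constraints

Prosumer $i\in\{1,\dots,n\}$ chooses a trade $x_i$ in a compact interval $\mathcal X_i$. Up to an additive constant, its cost is

$$c_ix_i^2+d_ix_i-\Big(p^0-a\sum_jx_j\Big)x_i,\qquad c_i,\,a>0.$$

At time $t$, the network state $z=B''x+g_t$ must satisfy $B'z\le h$. Equivalently, $Bx\le b_t\in\mathbb R^m$, where $B=B'B''$ and $b_t=h-B'g_t$. Define

$$\mathcal X=\prod_i\mathcal X_i,\qquad A=2\,\mathrm{diag}\{c_i\}+aI+a\mathbf 1\mathbf 1^T,\qquad r=\mathrm{col}\{d_i-p^0\}.$$

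**Definition 1** *A GNE pair at time $t$ is a vector $\widetilde u_t^*=(\widetilde x_t^*,\widetilde\lambda_t^*)$ such that*

$$0\in A\widetilde x_t^*+B^T\widetilde\lambda_t^*+r+N_{\mathcal X}(\widetilde x_t^*),\qquad 0\le\widetilde\lambda_t^*\perp b_t-B\widetilde x_t^*\ge0. \tag{1}$$

This is the equilibrium with a common multiplier tracked in [1].

**Assumption A1:** The clearing price is positive on $\mathcal X$, and at every time some $x\in\mathcal X$ satisfies $Bx\le b_t$.

Conditions (1) are the KKT conditions of a convex quadratic program over a polytope, so a GNE pair exists whenever the constraints are feasible. This is the only role of Assumption A1. Our estimates apply to every GNE pair.

## 3 Online distributed GNE tracking

### 3.1 Algorithm

The state is $z_t=B''x_t+g_t$, the process noise is $\omega_{z,t}=g_t-g_{t-1}$, and the measurement is $y_t=Hz_t+\omega_{y,t}$. Starting from a deterministic symmetric $P_0$, the Kalman filter computes, for $t\ge1$,

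$$
\begin{aligned}
&Q_t=P_{t-1}+\Sigma_z,\qquad S_t=HQ_tH^T+\Sigma_y,\qquad K_t=Q_tH^TS_t^{-1},\\
&F_t=I-K_tH,\qquad P_t=F_tQ_t,\\
&\widehat z_t=F_t\big(\widehat z_{t-1}+B''(x_t-x_{t-1})\big)+K_ty_t.
\end{aligned}\tag{2}
$$

Given a step size $\alpha>0$ and a regularization coefficient $\phi>0$, ODT-GNE updates $u_t=(x_t,\lambda_t)$ by

$$
\begin{aligned}
x_{t+1}&=\big[x_t-\alpha(Ax_t+B^T\lambda_t+r)\big]_{\mathcal X},\\
\lambda_{t+1}&=\big[\lambda_t+\alpha(B'\widehat z_t-h-\phi\lambda_t)\big]_+.
\end{aligned}\tag{3}
$$

The offline algorithm at time $t$ uses $Bx-b_t$ in place of $B'\widehat z_t-h$. Its fixed point is denoted by $u_t^*$.

Let $\varepsilon_t=\widehat z_t-z_t$ be the estimation error. The initial data may be random, with $\mathbb E\|u_0-u_0^*\|$ and $\mathbb E\|\varepsilon_0\|^2$ finite.

### 3.2 Assumptions and constants

**Assumption A2:**

1. The noises $\omega_{z,t}$ and $\omega_{y,t}$ have mean zero and covariances $\Sigma_z$ and $\Sigma_y$. Distinct noise vectors are uncorrelated.
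2. The matrix $H$ has full column rank.
3. There are $\rho_m,\rho_M>0$ with $\rho_mI\preceq P_t\preceq\rho_MI$ for all $t\ge0$.
4. The gains $K_t$ are bounded.

This is Assumption A2 of [1], with Gaussianity dropped and uncorrelatedness written out. The latter is the usual convention for a Kalman filter and is assumed in [3], on which [1] relies. Section 5 shows that the theorem of [1] is false without it.

We use the constants of [1]. Let $c_m=\min_ic_i$ and $c_M=\max_ic_i$, and set

$$M=\min\{2c_m+a,\phi\},\qquad L=\max\{2c_M+a+na,\phi\}+\|B\|,\qquad \beta=\sqrt{1-2\alpha M+\alpha^2L^2}.$$

Fix any $\delta$ with

$$0<\delta<\min\Big\{1,\ \rho_m\inf_{t\ge1}\Lambda(H^TS_t^{-1}H)\Big\}.\tag{4}$$

Such a $\delta$ exists because $H$ has full column rank and $S_t$ is bounded. Finally, set

$$\varphi=\sqrt{\rho_M/\rho_m},\qquad \xi=\max\{\beta,\sqrt{1-\delta}\},\qquad \zeta^2=\frac{\operatorname{tr}\Sigma_y+\operatorname{tr}\Sigma_z}{\delta}\,\sup_t\max\{\|K_t\|^2,\|F_t\|^2\},$$

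$$C_1=\alpha\|B'\|\varphi\sqrt{\mathbb E\|\varepsilon_0\|^2},\qquad C_2=\frac{\alpha\|B'\|}{1-\beta}\Big(\zeta+\frac{\sqrt{\operatorname{tr}\Sigma_z}}{1-\beta}\Big).$$

## 4 Convergence analysis

### 4.1 Error of the constraint vector

Regard the constraint vector $b$ as an input, and define

$$T(u,b)=\left[u-\alpha Ju-\alpha\begin{bmatrix}r\\ b\end{bmatrix}\right]_{\mathcal X\times\mathbb R^m_+},\qquad J=\begin{bmatrix}A&B^T\\-B&\phi I\end{bmatrix}.$$

The online iterate, the offline fixed point and the GNE pair differ only in their inputs:

$$u_{t+1}=T(u_t,\,b_t-B'\varepsilon_t),\qquad u_t^*=T(u_t^*,\,b_t),\qquad \widetilde u_t^*=T(\widetilde u_t^*,\,b_t-\phi\widetilde\lambda_t^*).\tag{5}$$

The first identity is (3), because $B'\widehat z_t-h=Bx_t-b_t+B'\varepsilon_t$. The second defines $u_t^*$. The third is (1) in projected form, since the two terms $\phi\widetilde\lambda_t^*$ cancel.

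**Lemma 1** *If $0<\alpha<2M/L^2$, then $0<\beta<1$ and, for all $u,v,b,b'$,*

$$\|T(u,b)-T(v,b')\|\le\beta\|u-v\|+\alpha\|b-b'\|.\tag{6}$$

*In particular, $u_t^*$ exists and is unique.*

*Proof.* The step size condition gives $\beta<1$, and $L>M$ gives $\beta>0$. The symmetric part of $J$ is $\mathrm{diag}(A,\phi I)$, whose eigenvalues lie in $[M,\,L-\|B\|]$. The skew part has norm $\|B\|$. Hence $\|J\|\le L$ and

$$\|(I-\alpha J)u\|^2=\|u\|^2-2\alpha u^TJu+\alpha^2\|Ju\|^2\le\beta^2\|u\|^2.$$

Non-expansiveness of the projection gives (6), and the Banach fixed-point theorem gives $u_t^*$. □

### 4.2 Error of state estimation

**Lemma 2** *Suppose Assumption A2 holds. For all $t\ge0$,*

$$\mathbb E\|\varepsilon_t\|\le\varphi(1-\delta)^{t/2}\,\mathbb E\|\varepsilon_0\|+\zeta.\tag{7}$$

*Proof.* The case $t=0$ holds because $\varphi\ge1$, so let $t\ge1$. The relation $K_tS_t=Q_tH^T$ rearranges to $K_t\Sigma_y=P_tH^T$. This gives the Joseph identity

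$$F_tQ_tF_t^T=P_t(I-H^TK_t^T)=P_t-K_t\Sigma_yK_t^T.\tag{8}$$

By (4) and $Q_t\succeq\rho_mI$, we have $H^TS_t^{-1}H\succeq\delta Q_t^{-1}$. Thus $P_t=Q_t-Q_tH^TS_t^{-1}HQ_t\preceq(1-\delta)Q_t$, that is, $Q_t^{-1}\preceq(1-\delta)P_t^{-1}$. Since $F_t=P_tQ_t^{-1}$,

$$F_tQ_tF_t^T=P_tQ_t^{-1}P_t\preceq(1-\delta)P_t.\tag{9}$$

Subtracting $z_t$ from the last line of (2) gives $\varepsilon_t=F_t(\varepsilon_{t-1}-\omega_{z,t})+K_t\omega_{y,t}$. Hence $\varepsilon_t=\Phi_t\varepsilon_0+\eta_t$, where $\Phi_t=F_t\cdots F_1$ and $\eta_t$ solves the same recursion from $\eta_0=0$.

*Free part.* Since $P_{t-1}\preceq Q_t$, iterating (9) gives $\Phi_tP_0\Phi_t^T\preceq(1-\delta)^tP_t$. By A2.3, $\|\Phi_t\|\le\varphi(1-\delta)^{t/2}$.

*Forced part.* The vector $\eta_{t-1}$ is a deterministic linear function of the noises before time $t$, so A2.1 gives

$$\mathbb E\eta_t\eta_t^T=F_t\big(\mathbb E\eta_{t-1}\eta_{t-1}^T+\Sigma_z\big)F_t^T+K_t\Sigma_yK_t^T.$$

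By (8) and induction, $\mathbb E\eta_t\eta_t^T\preceq P_t$. Comparing (8) with (9) gives $\delta P_t\preceq K_t\Sigma_yK_t^T$. Therefore

$$(\mathbb E\|\eta_t\|)^2\le\operatorname{tr}P_t\le\|K_t\|^2\operatorname{tr}\Sigma_y/\delta\le\zeta^2.$$

The triangle inequality gives (7). □

### 4.3 Main result

**Theorem 1** *Suppose Assumption A2 holds and $0<\alpha<2M/L^2$. For each $t\ge0$ there is a random variable $R_t$ with*

$$\mathbb ER_t\le\beta^t\,\mathbb E\|u_0-u_0^*\|+t\xi^{t-1}C_1+(1-\beta^t)C_2\tag{10}$$

*such that, on every sample path and for every GNE pair at time $t$,*

$$\|u_t-u_t^*\|\le R_t,\qquad \|u_t-\widetilde u_t^*\|\le R_t+\frac{\alpha\phi}{1-\beta}\|\widetilde\lambda_t^*\|.\tag{11}$$

*The first inequality in (11) holds even if no GNE pair exists. If Assumption A1 also holds, then for any measurable choice of the pair,*

$$\mathbb E\|u_t-\widetilde u_t^*\|\le\beta^t\,\mathbb E\|u_0-u_0^*\|+t\xi^{t-1}C_1+(1-\beta^t)C_2+\frac{\alpha\phi}{1-\beta}\,\mathbb E\|\widetilde\lambda_t^*\|.\tag{12}$$

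*Proof.* Fix $t$, and let $(v,w)$ be either $(u_t^*,0)$ or $(\widetilde u_t^*,\phi\widetilde\lambda_t^*)$. In both cases $v=T(v,b_t-w)$ by (5). Put $g_s=g_0$ and $\varepsilon_s=0$ for $s<0$, and define

$$D_s=\|B'\|\big(\|\varepsilon_s\|+\|g_t-g_s\|\big),\qquad R_t=\beta^t\|u_0-u_0^*\|+\alpha\sum_{k\ge1}\beta^{k-1}D_{t-k}.$$

Since $b_s-b_t=B'(g_t-g_s)$, relations (5) and (6) give

$$
\begin{aligned}
\|u_{s+1}-v\|&\le\beta\|u_s-v\|+\alpha(D_s+\|w\|),\qquad s\ge0,\\
(1-\beta)\|u_0^*-v\|&\le\alpha(D_{-1}+\|w\|).
\end{aligned}
$$

Iterate the first line, and bound $\|u_0-v\|\le\|u_0-u_0^*\|+\|u_0^*-v\|$ by the second. Because $D_s=D_{-1}$ for $s<0$ and $\beta^t/(1-\beta)=\sum_{k>t}\beta^{k-1}$, we obtain

$$\|u_t-v\|\le\beta^t\|u_0-u_0^*\|+\alpha\sum_{k\ge1}\beta^{k-1}(D_{t-k}+\|w\|)=R_t+\frac{\alpha\|w\|}{1-\beta}.$$

This is (11).

Now let $\tau_t=\sum_{k=1}^t\beta^{k-1}=(1-\beta^t)/(1-\beta)$. Lemma 2 gives

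$$\sum_{k\ge1}\beta^{k-1}\,\mathbb E\|\varepsilon_{t-k}\|\le t\xi^{t-1}\varphi\sqrt{\mathbb E\|\varepsilon_0\|^2}+\tau_t\zeta.\tag{13}$$

The difference $g_t-g_{t-k}$ is a sum of $\min\{k,t\}$ process noises, each of expected norm at most $\sqrt{\operatorname{tr}\Sigma_z}$. Also $\sum_{k\ge1}\beta^{k-1}\min\{k,t\}=\sum_{j=1}^t\sum_{k\ge j}\beta^{k-1}=\tau_t/(1-\beta)$. Hence

$$\sum_{k\ge1}\beta^{k-1}\,\mathbb E\|g_t-g_{t-k}\|\le\frac{\tau_t\sqrt{\operatorname{tr}\Sigma_z}}{1-\beta}.\tag{14}$$

Adding (13) and (14) and multiplying by $\alpha\|B'\|$ gives (10). Taking expectations in (11) gives (12). □

**Remark 1** *Inequality (12) is Theorem 3 of [1]. The multiplier depends on the random vector $b_t$, so we have written the expectation of its norm, which is left implicit there. The first inequality in (11), with (10), gives Theorem 2 of [1].*

*The pathwise form is useful in itself. Suppose $g_0$ is deterministic, the process noises are independent Gaussians, and $B'\Sigma_zB'^T\ne0$. Then some entry of $b_t$ is unbounded below for $t\ge1$. As $\mathcal X$ is compact, feasibility fails with positive probability. Statements (10) and (11) still apply, and they control the distance to the GNE whenever it exists.*

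Holding the target fixed also lets the process noises partly cancel.

**Corollary 1** *Under the assumptions of Theorem 1, the term $(1-\beta^t)C_2$ in (10) and (12) can be replaced by*

$$\alpha\|B'\|\Big(\tau_t\zeta+\frac{\sqrt{\tau_t\operatorname{tr}\Sigma_z}}{1-\beta}\Big)\ \xrightarrow{\ t\to\infty\ }\ \frac{\alpha\|B'\|}{1-\beta}\Big(\zeta+\sqrt{\frac{\operatorname{tr}\Sigma_z}{1-\beta}}\Big).$$

*Proof.* By A2.1, $\mathbb E\|g_t-g_{t-k}\|^2=\min\{k,t\}\operatorname{tr}\Sigma_z$. By the Cauchy–Schwarz inequality, $\sum_{k\ge1}\beta^{k-1}\sqrt{\min\{k,t\}}\le\sqrt{\tau_t}/(1-\beta)$. Thus (14) holds with $\sqrt{\tau_t}$ in place of $\tau_t$. □

The new term is never larger than the old one, since $\tau_0=0$ and $\tau_t\ge1$ for $t\ge1$.

## 5 Illustrative example

This section is not needed for the proof. It shows that (12) fails if the noises have the prescribed Gaussian laws but may be correlated.

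Let all variables be scalar, with $B'=1$, $B''=0$ and $h=0$. Fix market data with a positive price, and an admissible $\alpha$ with $\alpha\phi<1$. For $0<\kappa<1/3$, take

$$H=P_0=\kappa,\qquad \Sigma_z=\kappa^2,\qquad \Sigma_y=\kappa^2(1+\kappa).$$

Then (2) gives $P_t=\kappa$, $S_t=\kappa^2(1+\kappa)^2$ and $K_t=F_t=1/(1+\kappa)$. We may take $\rho_m=\rho_M=\kappa$ and $\delta=\kappa/2$. This gives $\zeta^2\le4\kappa$, so $C_2=O(\sqrt\kappa)$ as $\kappa\to0$.

Let $V$ and $W$ be independent standard Gaussians. Set $u_0=0$, $\widehat z_0=0$, and

$$\omega_{y,t}=\kappa\sqrt{1+\kappa}\,V,\qquad \omega_{z,t}=(-1)^t\kappa W,\qquad g_0=-2\kappa|W|.$$

Then $-3\kappa|W|\le g_t\le-\kappa|W|$. The game is therefore always feasible, and $\widetilde\lambda_t^*=0$ almost surely. The right side of (12) tends to $C_2$. On the other hand,

$$\widehat z_t=F_t\widehat z_{t-1}+(1-F_t)\big(g_t+\sqrt{1+\kappa}\,V\big),\qquad \lambda_{t+1}=\big[(1-\alpha\phi)\lambda_t+\alpha\widehat z_t\big]_+.$$

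It follows that $\phi\liminf_t\lambda_t\ge[V]_+-3\kappa|W|$. Fatou's lemma gives

$$\liminf_{t\to\infty}\mathbb E\|u_t-\widetilde u_t^*\|\ge\frac1\phi\Big(\frac1{\sqrt{2\pi}}-3\kappa\Big),$$

which exceeds $C_2$ for small $\kappa$.

## 6 Conclusion

Under Assumption A2 and the original step size condition, the tracking theorem of [1] follows from two facts. First, the distance to the current GNE is bounded by a decaying initial term plus a geometrically weighted sum of errors in the constraint vector. Second, the inequality $F_tQ_tF_t^T\preceq(1-\delta)P_t$ controls both the memory and the noise level of the filter. Together they recover the original constants and improve the drift term.
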